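\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Error Bound\\for Unsupervised Object Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longa and Henriques bound the position error of an unsupervised object detector in terms of its receptive fields, the object size, and the width of a rendered Gaussian. We give a short, self-contained proof of this bound, with the same constants and for any number of objects. The proof compares two images in which an object has moved. The pixels that change show both that the object has its own latent variable and that this variable is close to it. No equivariance of the decoder is needed. The published statement is informal, and we show that it is false if read literally. We therefore prove it with its idealisations made explicit and with conditions that keep different objects from interfering, and we give examples showing that these cannot be omitted.
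\end{abstract}

\section{Introduction}

An autoencoder can learn to locate objects without labels if its bottleneck holds only a few image coordinates. It is natural to ask how far these coordinates can be from the objects. Longa and Henriques \cite[thm.~4.1]{lh} answer this for objects of size $s_o$, an encoder with receptive field size $s_\psi$, and a decoder with receptive field size $s_\phi$. Their bound is
\begin{equation}\label{eq:bound}
\Delta=\min\left(\frac{s_\psi}{2}+\frac{s_o}{2}-1,\ \frac{s_\phi}{2}-\frac{s_o}{2}+\Delta_G\right),
\end{equation}
where $\Delta_G$ accounts for the width of the Gaussians passed to the decoder. They assume that reconstruction keeps the objects in place, that every object is seen at two or more positions, and that the objects are distinct.

Their argument derives equivariance identities for convolution, argmax and rendering, and reasons informally that the encoder must respond to every object. It then introduces an encoder shift and a decoder shift, bounds each, and shows that they cancel. We keep only the observation that an encoder window travels with the object it sees. One set inclusion (eq.~\ref{eq:key}) replaces the rest.

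Some care with the statement is unavoidable, since the three assumptions alone do not imply eq.~\ref{eq:bound}. We first fix a precise model (sec.~\ref{sec:method}) and state the theorem in it (sec.~\ref{sec:theory}). We then show why the literal version fails (sec.~\ref{sec:counter}) and compare the two proofs and their scope (sec.~\ref{sec:discussion}). This paper provides:
\begin{enumerate}[leftmargin=*]
\item A half-page proof of eq.~\ref{eq:bound}, including the matching of latent variables to objects, which uses no lemmas or cited results.
\item An explicit value of $\Delta_G$ for untruncated Gaussians.
\item Counterexamples that justify our departures from the published wording.
\end{enumerate}

\section{Related Work}

\paragraph{Object Detection.}
An architecture that extracts keypoints by soft argmax and renders them as Gaussians was used by Jakab et al.\ \cite{jakab}. The bound is due to Longa and Henriques \cite{lh}, as is the geometry behind it: the encoder window must overlap the object, and the decoder must reach all of it. Our encoder estimate is theirs. What differs is how we obtain the matching and the decoder estimate. We know of no earlier proof of the bound besides theirs.

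\paragraph{Identifiability in Representation Learning.}
Locatello et al.\ \cite{locatello} and Ahuja et al.\ \cite{ahuja} identify latent factors from pairs of observations in which few factors change. We borrow this idea, although our pairs need only exist in the data and are not given to the learner. Brady et al.\ \cite{brady} match slots to objects by examining which pixels each slot affects, using the lack of spare latent capacity. Our counting step is a discrete analogue.

\paragraph{Supports of Differences.}
Our last step locates a finite set $S$ from the pixels where it differs from a translate $S+t$. This is an elementary case of Ostrowski's theorem that Newton polytopes add when polynomials are multiplied \cite{ostrowski}, with one factor equal to $1-X^t$. We prove what we need directly.

\section{Method}\label{sec:method}

This section gives a precise model of the network of \cite{lh}. We write $|\cdot|$ for the maximum norm in pixels, which is the error measure used there. A square of $s\times s$ pixels has radius $(s-1)/2$, and $r_o,r_\psi,r_\phi$ denote the radii for $s_o,s_\psi,s_\phi$. Squares are located by their centres, which are half-integers for even sizes.

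\paragraph{Images.}
Each image $x$ shows the same $n$ objects, translated by whole pixels, on a uniform background. As in the equivariance calculations of \cite{lh}, we ignore borders and work on $\mathbb Z^2$. Object $k$ may have any shape and colouring. Its bounding box is $s_o\times s_o$, and its position $u_k$ is the centre of that box. The pixels covered by objects form the \emph{foreground}. Objects are spaced so that no $s_\psi\times s_\psi$ window meets two of them.

\paragraph{From Images to Latent Variables.}
The encoder $\psi$ produces maps $e_1,\dots,e_n$, where the score $e_j[p]$ is a function of the contents of the $s_\psi\times s_\psi$ window centred at $p$. A \emph{peak} of $e_j$ is a position where the score is maximal and exceeds the score of plain background. The latent variable $z_j$ is the mean of the peaks, or $0$ if there are none. This is the limit of the soft argmax (the softmax-weighted mean position) when its temperature tends to zero and a centred canvas then grows to $\mathbb Z^2$. The proof in \cite{lh} also relies on the zero-temperature limit, for which it derives equivariance.

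\paragraph{From Latent Variables to Images.}
A Gaussian $\hat e_j$ of height $1$ and standard deviation $\sigma_G$ is rendered at each $z_j$. The decoder $\phi$ computes $\hat x[p]$ from these maps on the $s_\phi\times s_\phi$ window centred at $p$. It may also depend on $p$ in any way, which allows for positional encodings. The foreground of $\hat x$ is read off by any fixed pixelwise test, such as a threshold.

In \cite{lh}, $\Delta_G$ is the offset of the part of the Gaussian that the decoder uses, and is modelled as a normal variable. It cannot be an independent normal draw, as eq.~\ref{eq:bound} would then sometimes be negative. Following the discussion of \cite[cor.~4.5]{lh}, we take it to be the distance out to which the decoder responds to a Gaussian. Precisely, $\Delta_G\ge0$ is any number for which $R=r_\phi+\Delta_G$ has the following property on the dataset.
\begin{quote}
\textbf{Locality.} If a pixel is foreground in just one of two reconstructions, then some latent variable that differs between them lies within $R$ of that pixel in at least one of them.
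\end{quote}
This holds for every decoder if the Gaussians are truncated at distance $\Delta_G$, because variables farther away contribute nothing to the pixel's window. Untruncated Gaussians are treated in cor.~\ref{cor:gauss}.

\section{Theoretical Results}\label{sec:theory}

We now state the error bound (thm.~\ref{thm:main}) and then make its dependence on the Gaussian width explicit (cor.~\ref{cor:gauss}).

\begin{theorem}[Error Bound]\label{thm:main}
Take a dataset and a network as in sec.~\ref{sec:method}, and assume that:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item every reconstruction has the same foreground as its input;
\item each object is seen at two different positions, in a pair of images where every other object either stays still or is, in both images, more than $r_\psi+2r_o+R$ from both of these positions;
\item the objects are distinct to the encoder, meaning that no map has peaks whose windows meet different objects.
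\end{enumerate}
Then, after one relabelling of the latent variables, each offset $z_k-u_k$ is the same in all images, and
\[
|z_k-u_k|\le\min(r_\psi+r_o,\ R-r_o)
=\min\left(\frac{s_\psi}{2}+\frac{s_o}{2}-1,\ \frac{s_\phi}{2}-\frac{s_o}{2}+\Delta_G\right).
\]
\end{theorem}

The proof is in appendix~\ref{app:proof}. The idea is that when an object moves, the decoder has to erase its trailing edge and draw its leading edge. Both must be done by a latent variable that moves with the object, so every object has one. The square that this variable can affect reaches both edges, and by convexity it contains everything between them.

The assumptions are numbered as in \cite{lh}. Assumption (1) holds in particular for exact reconstruction. For a single object, (2) is exactly the published assumption, while (3) and the spacing condition are vacuous. For several objects, (2) and (3) ask for more than the published wording. Assumption (2) holds if each object can move while the others stay still, and (3) holds if each map has a unique maximum.

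\begin{corollary}[Error Bound for Untruncated Gaussians]\label{cor:gauss}
Suppose that each output pixel is an $L$-Lipschitz function of the Gaussian values in its window, in the maximum norm. Suppose also that reconstructed foreground and background values differ by at least $\gamma$, where $0<\gamma\le L$. Then thm.~\ref{thm:main} holds with
\[
\Delta_G=\sigma_G\sqrt{2\ln(L/\gamma)}.
\]
\end{corollary}

To check locality, suppose that every variable that changes is more than $R$ from $p$ in both reconstructions. Throughout the window of $p$, its Gaussian then lies strictly between $0$ and $\exp(-\Delta_G^2/(2\sigma_G^2))=\gamma/L$. So $\hat x[p]$ changes by less than $\gamma$, and $p$ cannot pass between foreground and background.

\section{Counterexamples}\label{sec:counter}

Here we show that the published wording has to be amended, even for the actual soft argmax and Gaussians.

\begin{proposition}[Two Positions Are Not Enough]\label{prop:swap}
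For any temperature and any $\sigma_G>0$, there is a ReLU network with $s_\psi=s_\phi=1$ that exactly reconstructs two distinct one-pixel objects, each seen at two positions, and has an arbitrarily large position error.
\end{proposition}

\begin{proof}
On a finite black canvas, let one image have a red pixel at $p$ and a green pixel at $q$, and let a second image have them swapped. Take $e_1=e_2$ to be a large multiple of the red channel, so that $z_1=z_2$ is within Euclidean distance $1/4$ of the red pixel. All other pixels are at least $3/4$ away, so a clipped linear function $h$ of $\hat e_1$ is the indicator of the red pixel. A pixelwise ReLU network can also compute the indicator $m$ of $\{p,q\}$ from the finitely many positional encodings. Output $h$ in the red channel and $m-h$ in the green channel. Both images are reconstructed exactly, but both latent variables are at least $|p-q|-1/4$ from the green object.
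\end{proof}

In this example eq.~\ref{eq:bound} gives $\Delta\le0$, whatever $\Delta_G$ means. The decoder does need information about the green object, as argued in \cite{lh}, but it obtains this information from the red one. The extra clause in (2) rules this out. Appendix~\ref{app:examples} gives counterexamples for the other conditions.

\section{Discussion}\label{sec:discussion}

The proof is simpler than the original in three respects:
\begin{enumerate}[leftmargin=*]
\item It uses no equivariance of the renderer or the decoder. This also avoids a difficulty, since a decoder with fixed positional encodings need not be equivariant in $z$.
\item It has one offset per object. There is no decoder shift to define, bound and cancel.
\item The matching and the decoder term follow from the same inclusion, so no separate argument about what the encoder must learn is needed.
\end{enumerate}

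The original proof proceeds as though each object has its own latent variable, whose window meets the object and whose translation moves that object in $\hat x$. We derive what we need instead of assuming this. If it is granted, our argument gives eq.~\ref{eq:bound} from assumption (1) alone, on any static background. The first term is then the overlap estimate. Moving one variable so that its object lands in a vacant place gives eq.~\ref{eq:key} by locality, and the last step of appendix~\ref{app:proof} gives the second term.

The result has limitations. It does not cover occlusion or changes of appearance, such as the perspective effects in the experiments of \cite{lh}. It does not say that training will achieve (1) or (3). Our examples show that the added conditions cannot be deleted, but not that they are the weakest possible.

\section{Conclusion}

Once stated precisely, the error bound of Longa and Henriques follows from comparing two images. The first term holds because a peak's window touches its object. The second holds because a local decoder can move an object only if it reaches all of it.

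\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
\emph{Peaks travel with objects.}
A window that meets an object sees only that object and background, so its score depends only on its offset from the object. By (3), each $z_j$ is therefore either always $0$ or \emph{follows} one object $k$, in the sense that its peaks sit at fixed offsets from $u_k$ and their windows meet that object. These peaks are within $r_\psi+r_o$ of $u_k$, and hence so is their mean $z_j$.

\emph{Every object is followed.}
Fix an object $k$, covering the pixel sets $S$ and $S+t$ in the two images given by (2), where $t\ne0$. Let $B$ be the union of the squares of radius $R$ centred at the variables that follow it, in the first image. We claim that
\begin{equation}\label{eq:key}
S\mathbin{\triangle}(S+t)\ \subseteq\ B\cup(B+t),
\end{equation}
where $\triangle$ is the symmetric difference. By (2) and the spacing, no other object covers a pixel $p$ of the left side in either image. So by (1), $p$ is foreground in just one reconstruction, and by locality some moving variable is within $R$ of $p$ in one of the two. This variable follows $k$, because those following other moving objects are farther from $p$ than $(r_\psi+2r_o+R)-(r_\psi+r_o)-r_o=R$. This proves eq.~\ref{eq:key}.

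Since $S\ne S+t$, the set $B$ is nonempty. Thus each of the $n$ objects is followed by at least one of the $n$ variables, and hence by exactly one. Relabel so that $z_k$ follows $k$. Then $B$ is a single square centred at $z_k$.

\emph{The object lies in the square.}
Suppose that $p\in S\setminus B$. As $B$ is convex, one of the rays $p,p+t,p+2t,\dots$ and $p,p-t,p-2t,\dots$ misses $B$. For neighbours $q$ and $q+t$ on that ray, $q+t$ is outside $B\cup(B+t)$, so eq.~\ref{eq:key} gives
\[
q+t\in S\iff q+t\in S+t\iff q\in S.
\]
The whole ray therefore lies in the finite set $S$, which is impossible. So $B$ contains $S$, and with it the bounding square of $S$, which has radius $r_o$ and centre $u_k$. Hence $|z_k-u_k|\le R-r_o$.
\end{proof}

\section{Further Counterexamples}\label{app:examples}

Each example below violates the encoder term of eq.~\ref{eq:bound}, so the value of $\Delta_G$ is irrelevant. Each has one-pixel objects and a finite dataset in which $z$ determines the image. A decoder with positional encodings and a large enough receptive field can then reconstruct the data exactly by table lookup. On a finite canvas, a ReLU network can realise this table. The background is black unless stated otherwise.

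\paragraph{Objects That Differ but Share Peaks.}
Let $s_\psi=1$. Take a red object and a yellow (red plus green) object, at all pairs of distinct positions $u_1,u_2$ in a large square. Let $e_1$ and $e_2$ be the red and green channels. Then $z_1=(u_1+u_2)/2$ and $z_2=u_2$. Neither equals $u_1$, although the encoder term is $0$. So (3) cannot be weakened to say only that the objects differ.

\paragraph{Objects That Are Too Close.}
Let $s_\psi=3$ and $v=(1,0)$. Take a red object at $u_1$ and a green object at $u_2$. Use all properly spaced placements in a large square, together with those in which $u_2=u_1+v$. Put
\[
e_1[p]=\mathrm{red}[p+v],\qquad
e_2[p]=2\,\mathrm{green}[p]-2\,\mathrm{red}[p-v]+\mathrm{red}[p+v].
\]
Then $z_1=u_1-v$ always, and $z_2=u_2\ne z_1$ in the spaced images. In the other images $z_2=z_1$, so both variables are at distance $2$ from $u_2$. The encoder term is $1$.

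\paragraph{Textured Background.}
Let $s_\psi=1$, and let the background have a bright green pixel at $p$ and a dim green pixel at $q$. A single red object hides $p$ in one image and sits at a third position in another. If $e_1$ is the green channel, then $z_1$ is $q$ in the first image and $p$ in the second. It misses the object in both, although the encoder term is $0$.

\paragraph{Positive Temperature and Borders.}
Let $s_\psi=1$, and place one white object at each position $u$ of a centred canvas with $N>1$ pixels. With $e_1=x$, the soft argmax at temperature $\Theta$ is
\[
z_1=\frac{\exp(1/\Theta)-1}{N+\exp(1/\Theta)-1}\,u.
\]
With $e_1=-x$, its zero-temperature limit on the same canvas is $-u/(N-1)$. In both cases $z_1$ determines $u$ but differs from it whenever $u\ne0$, although the encoder term is $0$.

\end{document}
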